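# Lower Bounds for Preconditioned Tensor Kaczmarz Methods for Linear Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear equations under the tensor t-product decouple in the Fourier domain, and a suitable preconditioner solves them in one pass over the row slices. For inequalities, the TRK-L method of Zhang, Haddock and Needell reaches relative accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ row-slice evaluations, where $\kappa$ is a scaled Hoffman constant. We determine how far this can be improved by methods whose iterates are sums of t-products of multiplier tensors with earlier clipped residuals. The multipliers may change at every step and may be chosen with full knowledge of the problem, subject to an arbitrary prescribed bound on their norms. For $m$ row slices, $\kappa\ge6$ and $\varepsilon\le1/2$, the optimal worst-case count has order $\min\{\kappa^2,\sqrt m\,\kappa\}\log(1/\varepsilon)$. The hard tensor has polynomial tube length and all nonzero singular values equal to one, while the matching upper bound uses no preconditioner. We also treat deblurring with pixelwise, possibly infinite, two-sided bounds. For every centrally symmetric blur not supported on a line, splitting methods whose affine steps do not depend on the bounds need, in the worst case, a number of iterations proportional to the Hoffman constant.

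## 1 Introduction

The t-product of Kilmer and Martin [1] treats a third-order tensor as a matrix of tubes that multiply by circular convolution. It is a convenient way to describe blurring and other shift-invariant operators. The discrete Fourier transform (DFT) splits a t-product equation into independent matrix equations, so pseudoinverses and other preconditioners are comparatively cheap. Entrywise inequalities do not split in this way. We ask whether Fourier preconditioning can nevertheless improve the worst-case rate of Kaczmarz methods for such constraints.

### 1.1 Randomized Kaczmarz for tensor linear constraints

Strohmer and Vershynin [2] proved that the randomized Kaczmarz method converges linearly for equations. Leventhal and Lewis [3] extended this to inequalities using Hoffman's error bound [4]. Briskman and Needell [5] analyzed a pseudoinverse block update for inequalities under a geometric condition on the blocks. Ma and Molitor [6] treated t-product equations, normalizing each row slice separately at each frequency. Recent variants for equations add Gearhart–Koshy acceleration [7] or spectral damping [8].

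Zhang, Haddock and Needell [9] considered the constraints

$$
\begin{cases}\mathcal A_{i::}*\mathcal X\le\mathcal B_{i::}&(i\in I_\le)\\ \mathcal A_{i::}*\mathcal X=\mathcal B_{i::}&(i\in I_=),\end{cases}\tag{1}
$$

where $\mathcal A\in\mathbb R^{m\times l\times n}$ has nonzero row slices, $\mathcal X\in\mathbb R^{l\times p\times n}$, and the feasible region $\Omega$ is nonempty. Let $\mathcal R_i(\mathcal X)$ be the residual $\mathcal A_{i::}*\mathcal X-\mathcal B_{i::}$ for $i\in I_=$, and its entrywise positive part for $i\in I_\le$. We call the computation of one $\mathcal R_i(\mathcal X)$ an *evaluation*. The Hoffman constant $\gamma$ is the least number such that

$$
d(\mathcal X,\Omega)^2\le\gamma^2\sum_{i=1}^m\|\mathcal R_i(\mathcal X)\|_F^2\quad\text{for all }\mathcal X.
$$

With $\|\cdot\|_2$ denoting the operator norm, put

$$
\Lambda:=\|\mathcal A\|_F^2\max_i\frac{\|\mathcal A_{i::}\|_2^2}{\|\mathcal A_{i::}\|_F^2},\qquad \kappa^2:=\gamma^2\Lambda .
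$$

Their method TRK-L samples $i$ with probability $p_i=\|\mathcal A_{i::}\|_F^2/\|\mathcal A\|_F^2$ and subtracts a scalar multiple of $\mathcal A_{i::}^T*\mathcal R_i(\mathcal X^k)$. With the step sizes that optimize their bound, [9, Theorem 4.5] gives

$$
\mathbb E\,d(\mathcal X^k,\Omega)^2\le(1-\kappa^{-2})^k\,d(\mathcal X^0,\Omega)^2 .\tag{2}
$$

### 1.2 Lower bounds for iterative methods

Classical lower bounds assume that the iterates are scalar combinations of past gradients; see Nesterov [10] and, for finite sums, Lan and Zhou [11]. The zero-respecting framework of [12] also permits diagonal scaling. Other bounds hide the problem from the method. This is done for finite sums by Woodworth and Srebro [13], and for matrix–vector algorithms by Dereziński, Epperly and Meyer [14]. Arjevani and Shamir [15] instead require the coefficients to be oblivious to the instance. For multilevel Toeplitz equations, there are also negative results on a single circulant preconditioner [16].

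These results do not cover a method that knows $\mathcal A$ and may apply any t-product. Such a method solves a system of equations after $m$ evaluations, by returning $\mathcal A^\dagger*\mathcal B$. Inequalities raise a further difficulty. Clipping typically produces a residual with no vanishing Fourier coefficient, and one t-product can turn such a tube into any other tube, including a solution.

### 1.3 Contributions

We study methods of the form

$$
\mathcal X^0=0,\qquad \mathcal X^{k+1}=\sum_{j=0}^k\mathcal M_{kj}*\mathcal R_{i_j}(\mathcal X^j),\tag{3}
$$

where the indices $i_j$ and the multipliers $\mathcal M_{kj}$ may depend on $\mathcal A$ and $\mathcal B$ in any way.

Our main result, Theorem 3.4, constructs for each $m$, $K$ and $\Gamma\ge6$ a system of inequalities with $l=p=1$ and $\gamma\le\Gamma$ on which

$$
d(\mathcal X^k,\Omega)\ge0.9\,(1-3/\Gamma)^{k/m}\,d(\mathcal X^0,\Omega)\qquad(k\le K).
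$$

This holds for every run whose multipliers have norm at most a prescribed $G\geq 1$. The tube length is polynomial in $m$, $K$, $\Gamma$ and $\log(1+G)$, and all nonzero singular values of the operator equal one. With exponential tube length, the multipliers may be unrestricted and only the iterates need a prescribed bound. To our knowledge, this is the first lower bound beyond one pass for the class (3).

The proof places Nesterov's tridiagonal example [10] in the frequency domain. A half-period antisymmetry sends the nonlinear part of each clipped residual to frequencies that $\mathcal A$ annihilates. What remains is a Toeplitz operator, as in irregular sampling [17]. We make it nearly tridiagonal by choosing the active constraints through noise shaping, an idea from sigma-delta quantization [18].

The lower bound matches (2) up to an absolute constant in the exponent when $m\ge\kappa^2$. When $m<\kappa^2$, it matches accelerated variance reduction [19–21]. That upper bound is known, and we include a short proof for completeness.

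Theorem 6.1 concerns deblurring with a fixed, centrally symmetric, genuinely two-dimensional kernel and pixelwise two-sided bounds. It allows arbitrary matrices as preconditioners, provided they do not depend on the bounds. Its proof adapts the polynomial method [22] and the parity chain of [23] from quantum query complexity.

### 1.4 Organization

Section 2 fixes notation and the class of methods. Section 3 proves the main lower bound, Section 4 gives the accelerated method, and Section 5 compares the two. Section 6 treats deblurring, and Section 7 concludes.

## 2 Preliminaries

A *tube* is a real function on $\mathbb Z_n$, with Euclidean norm $\|\cdot\|$. The t-product is the matrix product in which tubes multiply by circular convolution, and $\mathcal A^T$ represents the adjoint of $\mathcal X\mapsto\mathcal A*\mathcal X$. The singular values of $\mathcal A$ are those of this linear map, and $\|\mathcal A\|_2$ is the largest of them. Distances are measured in the Frobenius norm.

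The orthogonal projector onto a symmetric set of frequencies is convolution with a real tube. In particular, it commutes with every convolution.

For an $h$-periodic sequence $w$, we write

$$
\hat w(\nu)=\frac1h\sum_{t=0}^{h-1}w(t)\zeta^{-\nu t},\qquad \zeta=e^{2\pi\mathrm i/h}.
$$

The class (3) is summarized in Algorithm 1.

> **Algorithm 1** Preconditioned row-slice scheme
>
> 1. Set $\mathcal X^0=0$.
> 2. For $k=0,1,2,\dots$
>    - choose any $i_k$ and evaluate $\mathcal R^k=\mathcal R_{i_k}(\mathcal X^k)$;
>    - choose any $\mathcal M_{k0},\dots,\mathcal M_{kk}\in\mathbb R^{l\times1\times n}$;
>    - set $\mathcal X^{k+1}=\sum_{j\le k}\mathcal M_{kj}*\mathcal R^j$.

The sequence $\mathcal X^k$ lists every point at which a residual is evaluated, followed by the output. The scheme contains TRK-L, as well as the block method B-MRK of [9] and the pseudoinverse update of [5] when their blocks are row slices. It also permits greedy selection, adaptive step sizes, momentum, restarts and t-products applied to earlier iterates.

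## 3 A Lower Bound for Tensor Linear Constraints

We begin with two lemmas that determine which constraints will be active. The first uses a pigeonhole argument in the style of Bloch and Pólya [24].

**Lemma 3.1.** *Let $M\ge2$ be an integer and $0\le\eta<1$. There are an integer $h\ge2M$ and an integer polynomial $\Phi(z)=\sum_s\Phi_sz^s$ with $\sum_s|\Phi_s|\le h$ such that*

$$
\Phi(1)=0,\qquad\Phi(\zeta)\ne0,\qquad|\Phi(\zeta^\nu)|\le\eta\quad(2\le|\nu|\le M).
$$

*One can take $h=O(M\log(M/\eta))$ if $\eta>0$, and $h=2^{O(M)}$ if $\eta=0$.*

*Proof.* Suppose $\eta>0$. Choose a power of two $h\ge2M$, of the stated order, with $2^{h/2}>(2h/\eta+1)^{2M+2}$.

Consider the $2^{h/2}$ polynomials of degree less than $h/2$ with coefficients in $\{0,1\}$. Their values at $1,\zeta,\dots,\zeta^M$ have real and imaginary parts in $[-h/2,h/2]$. By the pigeonhole principle, two of them agree to within $\eta/2$ in all these $2M+2$ real coordinates. Let $\Phi$ be their difference.

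Then $|\Phi(\zeta^\nu)|\le\eta$ for $|\nu|\le M$. Since $\Phi(1)$ is an integer, it is zero. Since the minimal polynomial of $\zeta$ is $z^{h/2}+1$, we have $\Phi(\zeta)\ne0$.

Suppose $\eta=0$. Take $h=2\operatorname{lcm}(1,\dots,M)=2^{O(M)}$ and $\Phi(z)=\prod_r(1-z^{h/r})$, where $r$ runs over the primes up to $M$. Then $\sum_s|\Phi_s|\le\prod_r2\le h$. The value $\Phi(\zeta^\nu)=\prod_r(1-e^{2\pi\mathrm i\nu/r})$ vanishes exactly when one of these primes divides $\nu$. ∎

**Lemma 3.2.** *Let $M,\eta,h$ be as in Lemma 3.1, let $\Gamma\ge6$, and put $g=20h\lceil\Gamma\rceil^2$. There are an $h$-periodic sequence $w$ and a number $q\in[1-3/\Gamma,\,1-2/\Gamma]$ such that $gw(t)\in\mathbb Z$ and $2/\Gamma^2\le w(t)\le1$ for all $t$, and, with $\beta=2q/(1+q^2)$,*

$$
\hat w(0)=\tfrac12,\qquad\hat w(\pm1)=-\tfrac\beta4,\qquad|\hat w(\nu)|\le\eta\quad(2\le|\nu|\le M).
$$

*Proof.* Let $\Phi$ act on $h$-periodic sequences by $(\Phi v)(t)=\sum_s\Phi_sv(t-s)$. This multiplies $\hat v(\nu)$ by $\Phi(\zeta^{-\nu})$.

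Put $\beta_0=1-4.2/\Gamma^2$. Because $\Phi(\zeta^{\pm1})\ne0$, there is a real $h$-periodic sequence $v$ with

$$
(\Phi v)(t)=-\tfrac14g\beta_0\cos(2\pi t/h).
$$

Round $v$ to an $h$-periodic integer sequence $z$ with $|z-v|\le1/2$, and define

$$
w(t)=\frac12+\frac{(\Phi z)(t)+(\Phi z)(-t)}g .
$$

Then $gw$ is integer valued. Since $|\Phi(z-v)|\le h/2$,

$$
\Big|w(t)-\tfrac12\big(1-\beta_0\cos(2\pi t/h)\big)\Big|\le\frac hg\le\frac{0.05}{\Gamma^2}.\tag{4}
$$

This gives $2/\Gamma^2\le w\le1$.

From $\Phi(1)=0$ we get $\hat w(0)=1/2$. For $2\le|\nu|\le M$, the $\nu$-th coefficient of $\Phi z$ equals that of $\Phi(z-v)$, which has modulus at most $\eta/2$. Hence $|\hat w(\nu)|\le\eta$.

Since $w$ is even, $\beta:=-4\hat w(1)$ is real. By (4), $|\beta-\beta_0|\le0.2/\Gamma^2$, so $4\le\Gamma^2(1-\beta)\le4.4$. Define $q\in(0,1)$ by $\beta=2q/(1+q^2)$. Then $(1-q)^2=(1+q^2)(1-\beta)$ lies between $4/\Gamma^2$ and $9/\Gamma^2$. ∎

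We now define the hard system. Fix integers $m,K\ge1$ and numbers $\Gamma\ge6$, $\rho\ge1$ and $0\le\eta<1$. Set

$$
N=K+2\lceil\Gamma\rceil,\qquad M=2m(N+1).
$$

Take $h,g,w,q,\beta$ from the two lemmas, and let $n=2hg$.

For $0\le\ell\le M/2$, let $V_\ell$ be the space of tubes spanned by the cosine and the sine of $\pi(2\ell+1)t/h$. These spaces are mutually orthogonal, and each of their elements satisfies

$$
v(t+h)=-v(t).\tag{5}
$$

For $1\le i\le m$ and $0\le j<N$, put $V_{i,j}=V_{(i-1)(N+1)+j+1}$, and let $\phi_{i,j}\in V_{i,j}$ be the cosine normalized to unit length. The spaces $V_\ell$ with $\ell$ divisible by $N+1$ are left unused, so they separate the $m$ frequency bands.

Let $P_i$ be the orthogonal projector onto $\bigoplus_jV_{i,j}$, and let $P=\sum_iP_i$. Define

$$
u_i=\alpha\sum_{j=0}^{N-1}c_j\phi_{i,j},\qquad c_j=q^j-q^{2N-j},\qquad u=\sum_{i=1}^mu_i,
$$

where $\alpha>0$ is chosen so that $\|u_i\|^2=1/m$.

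Each residue class $t$ modulo $2h$ has $g$ elements in $\mathbb Z_n$. Let $J\subset\mathbb Z_n$ contain exactly $gw(t)$ of them. The system is

$$
P_ix\le b_i\quad(i=1,\dots,m),\qquad b_i(t)=\begin{cases}u_i(t)&(t\in J)\\ \rho&(t\notin J).\end{cases}\tag{6}
$$

Each $P_i$ is a convolution, so (6) has the form (1) with $l=p=1$ and $I_==\emptyset$. We have $\mathcal A^T*\mathcal A=P$, so all nonzero singular values equal one. The row slices have operator norm one and equal Frobenius norms, so $\Lambda=m$.

Write $r_i(x)=(P_ix-b_i)_+$. The next lemma shows that, on the frequencies that matter, $r_i$ is affine and almost tridiagonal.

**Lemma 3.3.** *The system (6) has the following properties.*

1. *$\Omega=\{x:Px=u\}$ and $\gamma\le\Gamma$.*
2. *There are linear maps $T,E$ with $\|T\|_2\le1$ and $\|E\|_2\le M\eta$ such that*
$$
Pr_i(x)=\tfrac12(T+E)(P_ix-u_i)\qquad\text{whenever }\|x\|\le\rho .
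$$
3. *$T$ maps $V_{i,j}$ into the sum of the spaces $V_{i,j'}$ with $|j'-j|\le1$. Moreover, $Tu_i\in V_{i,0}$.*
4. *For $0\le k\le K$, the component of $u_i$ in $\bigoplus_{j\ge k}V_{i,j}$ has squared norm at least $0.94\,q^{2k}/m$.*

*Proof.* By the choice of $J$, every $2h$-periodic tube $\varphi$ satisfies

$$
\sum_{t\in J}\varphi(t)=\sum_{t\in\mathbb Z_n}w(t)\varphi(t).\tag{7}
$$

*Part 1.* Put $y=P_ix-u_i$. The tube $y$ satisfies (5), and $w$ is $h$-periodic. Therefore

$$
\|r_i(x)\|^2\ge\sum_{t\in J}y(t)_+^2=\sum_tw(t)\,y(t)_+^2=\frac12\sum_tw(t)\,y(t)^2\ge\frac{\|y\|^2}{\Gamma^2}.
$$

Summing over $i$ gives $\|Px-u\|^2\le\Gamma^2\sum_i\|r_i(x)\|^2$. Conversely, $Px=u$ implies feasibility, because $|u_i(t)|\le1\le\rho$. Since $d(x,\Omega)=\|Px-u\|$, part 1 follows.

*Part 2.* If $\|x\|\le\rho$, then $r_i(x)$ equals $y_+$ on $J$ and vanishes elsewhere. Let $v$ lie in the range of $P$. By (7) and the identity $y_+=(y+|y|)/2$,

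$$
\langle r_i(x),v\rangle=\frac12\sum_tw(t)y(t)v(t)+\frac12\sum_tw(t)|y(t)|v(t).
$$

The last sum changes sign under $t\mapsto t+h$, so it is zero. Hence $Pr_i(x)=\frac12PwP\,y$, where $w$ acts by entrywise multiplication.

Define

$$
T=P\,\tfrac12\big(1-\beta\cos(2\pi t/h)\big)\,P,\qquad E=PwP-T.
$$

Clearly $\|T\|_2\le1$. The complexified range of $P$ has an orthonormal basis consisting of $2mN\le M$ exponentials $n^{-1/2}e^{\pi\mathrm i(2\ell+1)t/h}$, with $-M/2\le\ell<M/2$. In this basis $PwP$ has entries $\hat w(\ell-\ell')$, and $T$ retains exactly those with $|\ell-\ell'|\le1$. Every entry of $E$ therefore has modulus at most $\eta$, and $\|E\|_2\le M\eta$.

*Part 3.* For $\ell\ge1$, multiplication by $\cos(2\pi t/h)$ maps $V_\ell$ into $V_{\ell-1}+V_{\ell+1}$. Since $P$ annihilates the separating spaces, the first claim follows.

For $1\le j<N$, the coefficient of $\phi_{i,j}$ in $Tu_i$ is

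$$
\alpha\Big(\tfrac12c_j-\tfrac\beta4(c_{j-1}+c_{j+1})\Big),
$$

where $c_N=0$ agrees with the formula for $c_j$. This coefficient vanishes because $q+q^{-1}=2/\beta$. No sine terms arise, so $Tu_i\in V_{i,0}$.

*Part 4.* Let $r=\lceil\Gamma\rceil$, so that $q^{2r}\le e^{-4}$. For $k\le j<k+r$ we have $N-j\ge r$, and thus $c_j\ge(1-e^{-4})q^j$. Since $0\le c_j\le q^j$ for all $j<N$,

$$
\sum_{j=k}^{N-1}c_j^2\ge(1-e^{-4})^3\frac{q^{2k}}{1-q^2}\ge0.94\,q^{2k}\sum_{j=0}^{N-1}c_j^2 .\qquad∎
$$

We can now prove the main result.

**Theorem 3.4.** *Let $m,K\ge1$ be integers, $\Gamma\ge6$ and $G\ge1$. Consider either of the following conditions on a run of Algorithm 1:*

- *(a) $\|\mathcal M_{kj}\|_2\le G$ for all $j\le k<K$;*
- *(b) $\|\mathcal X^k\|_F\le G$ for all $k<K$.*

*For each condition there is a feasible system $\mathcal A*\mathcal X\le\mathcal B$, with $\mathcal A,\mathcal B\in\mathbb R^{m\times1\times n}$, such that all nonzero singular values of $\mathcal A$ equal one, $\Lambda=m$, $\gamma\le\Gamma$ and $d(0,\Omega)=1$. On this system, every run satisfying the condition obeys*

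$$
d(\mathcal X^k,\Omega)\ge0.9\Big(1-\frac3\Gamma\Big)^{k/m}\qquad(0\le k\le K).\tag{8}
$$

*Under (a), $n$ is bounded by a polynomial in $m$, $K$, $\Gamma$ and $\log(1+G)$. Under (b), $n=2^{O(m(K+\Gamma))}$.*

*Proof.* Use the system (6) with $\rho=(1+G)^K$. Take $\eta=2^{-K}/(20M\rho^2)$ in case (a), and $\eta=0$ in case (b). Since $n=O(\Gamma^2h^2)$, Lemma 3.1 gives the claimed sizes. In case (a), explicitly,

$$
n=O\big(\Gamma^2M^2(K\log(1+G)+\log M)^2\big).\tag{9}
$$

Write $x^k$ for the iterates and $r^k=r_{i_k}(x^k)$ for the residuals. We first check that $\|x^k\|\le\rho$ for $k<K$. This is immediate in case (b). In case (a), feasibility of $u$ gives $\|r^j\|\le\|x^j-u\|\le\|x^j\|+1$, and induction yields $\|x^k\|+1\le(1+G)^k$. Part 2 of Lemma 3.3 therefore applies at every step.

Let $k_i$ be the number of indices $j<k$ with $i_j=i$. Let $Q_k$ be the orthogonal projector onto

$$
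\bigoplus_{i=1}^m\ \bigoplus_{j\ge k_i}V_{i,j}.
$$

The ranges of the $Q_k$ decrease with $k$ and lie in the range of $P$. Each $Q_k$ commutes with every multiplier. We show that $\delta_k:=\|Q_kx^k\|$ is negligible.

Let $i=i_k$. Part 3 of Lemma 3.3 gives $Q_{k+1}Tu_i=0$ and $Q_{k+1}TP_i(I-Q_k)=0$. Hence, by part 2,

$$
\|Q_{k+1}r^k\|\le\tfrac12\big(\delta_k+M\eta(\rho+1)\big)\le\delta_k+M\eta\rho .
$$

Applying $Q_{k+1}$ to the update gives

$$
\delta_{k+1}\le\sum_{j\le k}\|\mathcal M_{kj}\|_2\,\|Q_{j+1}r^j\|\le\sum_{j\le k}\|\mathcal M_{kj}\|_2\,(\delta_j+M\eta\rho).
$$

We have $\delta_0=0$. In case (b), $\eta=0$, so every $\delta_k$ vanishes. In case (a), induction gives

$$
\delta_k+M\eta\rho\le(1+G)^kM\eta\rho\le2^{-K}/20 .
$$

Since $q\ge1/2$, in both cases $\delta_k\le q^{k/m}/20$.

Finally, part 4 of Lemma 3.3, convexity and $\sum_ik_i=k$ give

$$
\|Q_ku\|^2\ge\frac{0.94}m\sum_{i=1}^mq^{2k_i}\ge0.94\,q^{2k/m}.
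$$

Therefore

$$
d(x^k,\Omega)=\|Px^k-u\|\ge\|Q_ku\|-\delta_k\ge0.9\,q^{k/m},
$$

and (8) follows from $q\ge1-3/\Gamma$. ∎

**Implications for convergence.** The bound holds for every admissible run, so it applies to randomized methods as well. By (9), $n=O(\log^2(1+G))$ when the other parameters are fixed. The allowed norm $G$ may thus exceed any fixed power of $n$.

The rank deficiency of $\mathcal A$ is inessential for (8). Appending the equality row slice $(I-P)x=0$ gives $\mathcal A^T*\mathcal A=\mathcal I$, $\Omega=\{u\}$ and $\gamma\le\Gamma$. The new residual has norm at most $\|x\|$ and is annihilated by $P$, so the same proof applies with $\sum_ik_i\le k$.

## 4 An Accelerated TRK Method for Linear Constraints

The following method adapts accelerated variance reduction [19], in its loopless form [20]. Restarting such methods under an error bound is analyzed in [21].

Define

$$
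f_i(\mathcal X)=\frac{\|\mathcal R_i(\mathcal X)\|_F^2}{2p_i},\qquad f=\sum_ip_if_i .
$$

The functions $f_i$ and $f$ are convex with $\Lambda$-Lipschitz gradients, and $\nabla f_i=\mathcal A_{i::}^T*\mathcal R_i/p_i$. Moreover, $d(\mathcal X,\Omega)^2\le2\gamma^2f(\mathcal X)$.

> **Algorithm 2** One cycle of accelerated TRK
>
> **Input:** $\mathcal X_0$ and a number of steps $S$. All indices $i$ are drawn independently from $\{p_i\}$.
>
> 1. For $t=0,\dots,m-1$, set $\mathcal X_{t+1}=\mathcal X_t-\nabla f_i(\mathcal X_t)/\Lambda$.
> 2. Set $\mathcal W_0=\frac1m\sum_{t<m}\mathcal X_t$ and $\mathcal Z_0=\mathcal X_0$.
> 3. For $t=0,\dots,S-1$, with $\tau_t=2m/(t+4m)$:
>    - $\mathcal Y_t=\tau_t\mathcal Z_t+(1-\tau_t)\mathcal W_t$;
>    - $\mathcal G_t=\nabla f_i(\mathcal Y_t)-\nabla f_i(\mathcal W_t)+\nabla f(\mathcal W_t)$;
>    - $\mathcal Z_{t+1}=\mathcal Z_t-\mathcal G_t/(2\tau_t\Lambda)$;
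>    - with probability $1/m$ set $\mathcal W_{t+1}=\mathcal Y_t-\nabla f(\mathcal Y_t)/\Lambda$, and otherwise set $\mathcal W_{t+1}=\mathcal W_t$.
>
> **Output:** $\mathcal W_S$.

Repeated cycles started from zero form a run of Algorithm 1 in which each multiplier is a scalar multiple of some $\mathcal A_{i::}^T$.

**Theorem 4.1.** *Suppose (1) is feasible, $\kappa\le\bar\kappa$ and $m\le\bar\kappa^2$. With $S=\lceil7\sqrt m\,\bar\kappa\rceil$, Algorithm 2 uses at most $34\sqrt m\,\bar\kappa$ evaluations in expectation, and*

$$
\mathbb E\,d(\mathcal W_S,\Omega)^2\le\tfrac12\,d(\mathcal X_0,\Omega)^2 .
$$

*Proof.* Let $\mathcal X^*$ be the projection of $\mathcal X_0$ onto $\Omega$, and let $d_0=\|\mathcal X_0-\mathcal X^*\|_F$. We have $\langle\nabla f_i(\mathcal X),\mathcal X-\mathcal X^*\rangle\ge2f_i(\mathcal X)$ and $\|\nabla f_i(\mathcal X)\|_F^2\le2\Lambda f_i(\mathcal X)$. Each update in step 1 therefore lowers the expected squared distance to $\mathcal X^*$ by at least $2\mathbb Ef(\mathcal X_t)/\Lambda$. By convexity,

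$$
m\,\mathbb Ef(\mathcal W_0)\le\Lambda d_0^2/2 .\tag{10}
$$

Now condition on the past at one iteration of step 3. Drop the index $t$ and mark updated quantities with a prime. Put

$$
\Delta=f(\mathcal W)-f(\mathcal Y)-\langle\nabla f(\mathcal Y),\mathcal W-\mathcal Y\rangle\ge0 .
$$

A convex function $\varphi$ with $\Lambda$-Lipschitz gradient satisfies [10, Theorem 2.1.5]

$$
\|\nabla\varphi(\mathcal Y)-\nabla\varphi(\mathcal W)\|_F^2\le2\Lambda\big(\varphi(\mathcal W)-\varphi(\mathcal Y)-\langle\nabla\varphi(\mathcal Y),\mathcal W-\mathcal Y\rangle\big).
$$

Since $\mathbb E\mathcal G=\nabla f(\mathcal Y)$, applying this to each $f_i$ gives $\mathbb E\|\mathcal G\|_F^2\le\|\nabla f(\mathcal Y)\|_F^2+2\Lambda\Delta$.

Next, $\tau(\mathcal Z-\mathcal X^*)=\tau(\mathcal Y-\mathcal X^*)+(1-\tau)(\mathcal Y-\mathcal W)$. Convexity then gives

$$
\tau\langle\nabla f(\mathcal Y),\mathcal Z-\mathcal X^*\rangle\ge f(\mathcal Y)-(1-\tau)f(\mathcal W)+(1-\tau)\Delta .
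$$

Let $\mathcal Y^+=\mathcal Y-\nabla f(\mathcal Y)/\Lambda$, so that $f(\mathcal Y^+)\le f(\mathcal Y)-\|\nabla f(\mathcal Y)\|_F^2/(2\Lambda)$. Using $\tau\le1/2$, we obtain

$$
\begin{aligned}
\tau^2\Lambda\big(\mathbb E\|\mathcal Z'-\mathcal X^*\|_F^2-\|\mathcal Z-\mathcal X^*\|_F^2\big)
&=-\tau\langle\nabla f(\mathcal Y),\mathcal Z-\mathcal X^*\rangle+\frac{\mathbb E\|\mathcal G\|_F^2}{4\Lambda}\\
&\le(1-\tau)f(\mathcal W)-f(\mathcal Y^+).
\end{aligned}
$$

Since $m\,\mathbb Ef(\mathcal W')=(m-1)f(\mathcal W)+f(\mathcal Y^+)$, it follows that

$$
\frac m{\tau^2}\mathbb Ef(\mathcal W')+\Lambda\,\mathbb E\|\mathcal Z'-\mathcal X^*\|_F^2\le\frac{m-\tau}{\tau^2}f(\mathcal W)+\Lambda\|\mathcal Z-\mathcal X^*\|_F^2 .
$$

Here $m/\tau_t^2=(t+4m)^2/(4m)$ and $(m-\tau_t)/\tau_t^2\le(t+4m-1)^2/(4m)$. Telescoping and using (10) gives $\mathbb Ef(\mathcal W_S)\le12m\Lambda d_0^2/S^2$. Hence

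$$
\mathbb E\,d(\mathcal W_S,\Omega)^2\le24m\kappa^2d_0^2/S^2\le d_0^2/2 .
$$

Full gradients are needed only at $\mathcal W_0$ and when $\mathcal W$ changes. The expected number of evaluations is thus at most $2m+4S\le34\sqrt m\,\bar\kappa$. ∎

## 5 A Comparison of the Upper and Lower Bounds

We now express Theorem 3.4 in terms of the condition number in (2).

**Theorem 5.1.** *Let $m,K\ge1$ be integers, $\bar\kappa\ge6$ and $G\ge1$, and fix condition (a) or (b) of Theorem 3.4. There is a feasible system of $m$ inequality row slices, with $l=p=1$, $\kappa\le\bar\kappa$ and all nonzero singular values equal to one, on which every run of Algorithm 1 satisfying that condition obeys*

$$
d(\mathcal X^k,\Omega)\ge0.9\exp\Big(-\frac{5k}{\min\{\sqrt m\,\bar\kappa,\ \bar\kappa^2/9\}}\Big)\,d(\mathcal X^0,\Omega)\qquad(0\le k\le K).
$$

*Under (a), $n$ is bounded by a polynomial in $m$, $K$, $\bar\kappa$ and $\log(1+G)$.*

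*Proof.* Let $s=\min\{m,\lfloor\bar\kappa^2/36\rfloor\}$ and $\Gamma=\bar\kappa/\sqrt s\ge6$. Apply Theorem 3.4 with $s$ row slices, so that $\kappa\le\bar\kappa$.

Replace the last row slice and its right-hand side by $m-s+1$ copies, each scaled by $(m-s+1)^{-1/2}$. This leaves $\Omega$, $\gamma$, $\Lambda$ and $\mathcal A^T*\mathcal A$ unchanged. A run on the new system is a run on the old one, with the same iterates and with multipliers that are no larger.

Since $3/\Gamma\le1/2$, we have $(1-3/\Gamma)^{k/s}\ge\exp(-5k/(s\Gamma))$. Finally, $s\ge\min\{m,\bar\kappa^2/72\}$ gives $s\Gamma=\sqrt s\,\bar\kappa\ge\min\{\sqrt m\,\bar\kappa,\bar\kappa^2/9\}$. ∎

Let $\bar\kappa\ge6$ and $\varepsilon\le1/2$. Combining Theorem 5.1 with (2) and Theorem 4.1, the worst-case number of evaluations needed to reach relative distance $\varepsilon$ with probability at least $1/2$ is

$$
\Theta\Big(\min\{\bar\kappa^2,\ \sqrt m\,\bar\kappa\}\log\frac1\varepsilon\Big).
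$$

Here $G$ is any prescribed bound large enough to admit the two methods. Within this class, TRK-L is optimal up to an absolute constant when $m\ge\bar\kappa^2$. For smaller $m$, its count can be reduced by a factor of order $\bar\kappa/\sqrt m$ and no more.

If many lateral slices are allowed, a standard search argument shows that even the exact factor in (2) cannot be lowered by a bound depending on $\kappa$ alone. Take $l=n=1$ and all $\mathcal A_{i::}=1$. Use one lateral slice for each $s$-element subset of the rows, with right-hand side $-1$ on that subset and $0$ elsewhere. Then $\kappa^2=m/s$.

A lateral slice stays at zero until one of its $s$ rows is evaluated. Hence every run satisfies

$$
\frac{d(\mathcal X^k,\Omega)^2}{d(\mathcal X^0,\Omega)^2}\ge\binom{m-k}s\Big/\binom ms .
$$

For fixed $k$ and $m/s$, the right side tends to $(1-\kappa^{-2})^k$ as $m\to\infty$. This example gives nothing after one pass, whereas Theorem 5.1 covers any prescribed number of passes.

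## 6 A Lower Bound for Deblurring with Bound Constraints

The hard tensor above is a bank of ideal band-pass filters. We now show that ordinary blurs also resist preconditioning, in a different class of methods.

Let $H:\mathbb Z^2\to\mathbb R$ have finite support. For an $n\times n$ image $x$, let $Hx$ be its periodic convolution with $H$, which is a t-product. Put $Ax=(Hx,x)$, and consider

$$
Ax\in C,\tag{11}
$$

where $C$ is a box whose sides may be degenerate or infinite. The Hoffman constant is the least $\gamma$ with $d(x,\Omega)\le\gamma\,d(Ax,C)$ for all $x$. The noisy deblurring problem of [9] has this form with a uniform tolerance. Here the bounds may vary from pixel to pixel.

In each iteration, a *splitting method* projects finitely many points onto $C$. Each point is an affine function of the projections obtained in earlier iterations. The output $x^k$ is an affine function of the projections obtained in the first $k$ iterations. This includes ADMM, Douglas–Rachford and momentum methods with preassigned parameters and arbitrary linear solves. It also includes the two-sided version of the TRK-LB method of [9].

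**Theorem 6.1.** *Suppose $H(-s)=H(s)$ and the support of $H$ is not contained in a line. There is a constant $c_H$ with the following property. For all integers $L\ge1$ and $n\ge c_HL$, there are boxes $C_\sigma$, $\sigma\in\{\pm1\}^L$, for which (11) has a unique solution $x_\sigma$ and Hoffman constant at most $c_HL$. Every splitting method that uses the same affine maps for all $\sigma$ satisfies*

$$
\sum_\sigma\|x^k_\sigma-x_\sigma\|^2\ge\Big(1-\frac{k+2}{L+1}\Big)\sum_\sigma\|x_\sigma\|^2,\tag{12}
$$

*where $x_\sigma^k$ is its output on $C_\sigma$.*

*Proof.* Choose $e,e'$ in the support of $H$ to maximize $|\det(e,e')|$, and write $[a,b]=ae+be'$. By Cramer's rule, every point $[a,b]$ of the support has $|a|,|b|\le1$. Thus $(Hx)[a,b]$ involves the pixel $[a',b']$ only if $|a-a'|\le1$. For large $c_H$, the construction below does not wrap around the image.

Fix $x[0,0]=1$. For $j=1,\dots,L$, translate one of the following two patterns by $[6(j-1),0]$, and call the result cell $j$.

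| | Free pixels | Positions where $Hx=0$ is imposed |
|---|---|---|
| $\sigma_j=-1$ | $[2,0],[4,0],[6,0]$ | $[1,0],[3,0],[5,0]$ |
| $\sigma_j=+1$ | $[1,1],[3,1],[4,0],[6,0]$ | $[1,0],[2,1],[3,0],[5,0]$ |

Fix all other pixels to zero, and leave all other entries of $Hx$ unconstrained. This defines $C_\sigma$.

Apart from pixels fixed to zero, each equation involves exactly two consecutive pixels of the resulting chain. Let $\theta=H(e)/H(e')$, and suppose a cell is entered with value $v$. If $\sigma_j=-1$, its free pixels take the values $-v,v,-v$. If $\sigma_j=+1$, they take the values $-\theta v,\theta v,-v,v$. The solution is therefore unique, and

$$
x_\sigma[6j,0]=\sigma_1\cdots\sigma_j .
$$

To bound the Hoffman constant, let $\delta=d(Ax,C_\sigma)$. The error $x-x_\sigma$ has norm at most $\delta$ on the fixed pixels. On the free pixels it solves a lower bidiagonal system of order at most $4L$, whose right-hand side has norm at most $(1+\|H\|_1)\delta$. The gain between any two pixels of the chain has modulus $1$, $|\theta|$ or $|\theta|^{-1}$. All entries of the inverse matrix are thus bounded in terms of $H$, and $\|x-x_\sigma\|\le c_HL\delta$.

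Next, each coordinate of the projection of a point $y$ onto $C_\sigma$ is a constant, or $y_t$, or $\frac12(1\pm\sigma_j)y_t$ for a single $j$. By induction, every pixel of $x_\sigma^k$ is a polynomial in $\sigma$ of degree at most $k$.

At each of the five pixel positions used by cell $j$, the value of $x_\sigma$ is $\sigma_1\cdots\sigma_{j-1}$ times a function of $\sigma_j$. For $j\ge k+2$, this is orthogonal on $\{\pm1\}^L$ to every polynomial of degree at most $k$.

Averaged over $\sigma$, every cell contributes the same amount $\mu\ge1$ to $\|x_\sigma\|^2$. The average squared error is therefore at least $(L-k-1)\mu$, while the average of $\|x_\sigma\|^2$ is $1+L\mu\le(L+1)\mu$. This proves (12). ∎

**Implications for convergence.** The theorem applies to the $5\times5$ Gaussian kernel used in [9]. A deterministic or randomized splitting method whose affine maps do not depend on the bounds needs order $L$ iterations to halve the mean squared distance from the zero image on some $C_\sigma$. If the $2^L$ problems are stored as lateral slices of one tensor problem, the affine maps may also depend on the bounds, provided all slices share them.

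The order $L$ is optimal. Nesterov's method [10] applied to $\frac12d(Ax,C)^2$ is a splitting method. It gives $d(x^k,\Omega)\le O(\gamma\|A\|_2/k)\,d(x^0,\Omega)$.

## 7 Conclusions

For methods built from t-products and clipped row-slice residuals, with multipliers or iterates obeying a prescribed bound, the worst-case complexity of tensor linear feasibility has order $\min\{\kappa^2,\sqrt m\,\kappa\}\log(1/\varepsilon)$. Momentum with variance reduction accounts for all of the possible gain over TRK-L, and Fourier preconditioning adds at most a constant factor in the worst case.

These bounds count evaluations within the stated classes. They do not restrict solvers that factor a matrix built from the active constraints, and they do not rule out gains on particular problems. The hard feasible regions in Theorems 3.4 and 6.1 have empty interior. We leave open whether Theorem 6.1 extends to a uniform tolerance with only nonnegativity constraints on the pixels.
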